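# Empirical Bayes Forecasts from Gaussian Principal Components: Minimax Regret for Independent Data and Optimality under Common Dynamics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many forecasts that use a large panel of predictors are unchanged when the panel is rotated. We ask how closely a feasible forecast can approach the best rotation-invariant forecast, linear or not, chosen with knowledge of all parameters. The data are Gaussian, the $k$ regression coefficients are arbitrary constants, and the population $R^2$ is bounded away from one. Let $\kappa\ge2$ bound the ratio of the largest to the smallest nonzero eigenvalue of the predictor covariance matrix.

With $T$ independent observations and $k\le\rho T$, $\rho<1$, the minimax regret has exact order $\min\{k,\sqrt T\log\kappa\}/T$. A closed-form empirical Bayes forecast attains this rate without tuning. When $k$ is any fixed multiple of $T$, the regret can be made to vanish uniformly if and only if $\log\kappa=o(\sqrt T)$.

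We then allow serially correlated errors and strictly exogenous predictors with a common autocorrelation structure. Suppose that $k=O(T)$, that $\kappa$ grows at most polynomially, and that the dynamics have a smooth, $\sqrt T$-estimable parameterization. Then the difference between a generalized least squares version of the forecast and the best invariant forecast tends to zero in probability.

Key Words: Many predictors, principal components, invariance, minimax regret

JEL Codes: C11, C32, C53

## 1. Introduction

A forecaster with a few hundred months of data on a few hundred series usually begins by computing principal components. The difficult step comes next. One can keep the first few components, shrink all of them, or select those with large $t$-statistics. Is there a best way to use the components, and can it be learned from a single sample?

We study this question in the regression

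$$y_{t+1}=\beta'Z_t+\epsilon_{t+1},\qquad t=1,\dots,T+1, \tag{1.1}$$

where $Z_t$ contains $k$ Gaussian predictors and the errors are Gaussian and independent of the predictors. The forecaster sees $Z_1,\dots,Z_{T+1}$ and $y_2,\dots,y_{T+1}$, and predicts $y_{T+2}$ under quadratic loss. No sparsity or factor structure is imposed, and $\beta$ is not random.

Knox, Stock and Watson (2000) treat the coefficients on the principal components as i.i.d. draws from an unknown prior, with $k$ proportional to $T$. They show that an empirical Bayes forecast attains the Gaussian Bayes risk. Their 2001 version adds optimality among permutation-equivariant rules. Both formulations ignore the eigenvalues attached to the components. In their application, two unshrunk components forecast better than empirical Bayes shrinkage of many.

A useful benchmark should cover both kinds of forecast. We therefore consider all forecasts that are unchanged by an orthogonal transformation of $Z_t$. This class contains principal components regression, ridge regression, partial least squares, and kernel regression with a radial or inner-product kernel. It also contains the pretest, bagging, model averaging and empirical Bayes rules for principal components reviewed by Stock and Watson (2012), provided that the signs of the components are chosen invariantly. The benchmark is the best member of the class at the true parameter value.

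For independent observations and a population $R^2$ bounded away from one, we bound the cost of not knowing that value. The upper and lower bounds agree up to constants when $k\le\rho T$ with $\rho<1$. The forecast that attains the bound groups components whose eigenvalues agree to within a relative error of $(k+T+1)^{-1/2}$, and shrinks linearly within groups. With $k$ proportional to $T$, it is asymptotically optimal for condition numbers up to $\exp(o(\sqrt T))$. Beyond that range no forecast is uniformly optimal. For polynomially bounded condition numbers, we also find the optimal forecast when the predictors share parametric dynamics and the errors are serially correlated.

The closest earlier results use a smaller benchmark or a special covariance matrix. Dicker (2016) proves that ridge regression is asymptotically minimax over spheres for isotropic Gaussian predictors. Dobriban and Wager (2018) and Lolas (2020) allow general covariance matrices but take the coefficients to be i.i.d. Lecoiu, Mukherjee and Sur (2026) and Lu, Goodhill and Hu (2026) give data-driven rules that asymptotically match the best spectral filter, which is a rule linear in the responses. Ng (2004) and Warmuth et al. (2024) show that rotation-invariant methods cannot exploit sparsity. For covariance estimation, where the equivariant rules are spectral from the outset, the corresponding oracle was found by Ledoit and Péché (2011).

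Section 2 defines the forecasts and states the results. Section 3 discusses their scope, and Appendix A contains the proofs.

## 2. Assumptions and Theoretical Results

### 2.1 Invariant forecasts and regret

Put $N=T+1$. Let $Z$ be the $N\times k$ matrix with rows $Z_t'$, and stack (1.1) as $Y=Z\beta+\epsilon$. The target is $Y_N=y_{T+2}$. Write $Y^\circ$ for $Y$ with its last entry replaced by zero.

A forecast $\tilde y(Z,Y^\circ)$ is *invariant* if it is unchanged when $Z$ is replaced by $ZO$ with $O$ orthogonal. Equivalently, it is a function of $K=ZZ'$ and $Y^\circ$. Let $\mathcal F=\sigma(K,Y^\circ)$. At the parameter value $\theta$, the best invariant forecast is

$$y^*=E_\theta[Y_N\mid\mathcal F]. \tag{2.1}$$

The regret of any forecast is

$$\operatorname{Reg}(\tilde y,\theta)=\frac{E_\theta(Y_N-\tilde y)^2-E_\theta(Y_N-y^*)^2}{\operatorname{var}(Y_N)}. \tag{2.2}$$

For an invariant forecast the numerator equals $E_\theta(\tilde y-y^*)^2$.

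### 2.2 Estimators

Let $d_i$ and $u_i$, $i=1,\dots,N$, be the eigenvalues and orthonormal eigenvectors of $K$. The standardized principal components are $X_{it}=\sqrt N(u_i)_t$. They are computed from the panel that includes $Z_{T+1}$, and eigenvectors with $d_i=0$ are retained. The estimated coefficients are

$$\hat b_i=u_i'Y^\circ=N^{-1/2}\sum_{t=1}^TX_{it}y_{t+1}.$$

Divide the real line into fixed cells of length $(k+N)^{-1/2}$. Indices whose values of $\log d_i$ fall in the same cell form a *block*. The indices with $d_i=0$, if any, form one more block. For a block $B$ with $m_B$ members, set

$$\hat v_B=\frac1{m_B}\Big(\hat\tau+\sum_{i\in B}\hat b_i^2\Big),\qquad \hat v=\Big(\frac1N\sum_B\frac{m_B}{\hat v_B}\Big)^{-1}, \tag{2.3}$$

where $\hat\tau=|Y^\circ|^2/T$. The empirical Bayes forecast is

$$\hat y=N^{-1/2}\sum_B\sum_{i\in B}\Big(1-\frac{\hat v}{\hat v_B}\Big)\hat b_iX_{i,T+1}. \tag{2.4}$$

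This has the form of a blockwise James-Stein rule (cf. Cavalier and Tsybakov [2002]), with the harmonic mean $\hat v$ in place of the error variance. A bandwidth of the same order is used for covariance estimation by Bun, Bouchaud and Potters (2017).

### 2.3 Results

Fix $\eta\in(0,1)$, and let $T\ge5$, $k\ge1$ and $\kappa\ge2$.

**Assumption 1.** The $Z_t$ are i.i.d. $N(0,\Sigma)$ with $\Sigma\ne0$. The errors are i.i.d. $N(0,\sigma^2)$ with $\sigma^2>0$, and are independent of $Z$.

**Assumption 2.** The population $R^2$ is at most $1-\eta$. The ratio of the largest to the smallest nonzero eigenvalue of $\Sigma$ is at most $\kappa$.

Let $\Theta$ be the set of $\theta=(\beta,\Sigma,\sigma^2)$ satisfying these assumptions, and define

$$D=\min\{k,\;T,\;\ell\sqrt{k+T}\},\qquad \ell=\log\{\kappa(k+T)\}. \tag{2.5}$$

The constants below depend only on $\eta$. If $k\le\rho T$ for a fixed $\rho<1$, then proposition 1 and theorem 1 also hold with $\ell=\log\kappa$, with constants depending on $\eta$ and $\rho$.

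The first result concerns the complete sample. Let $b_i=u_i'Z\beta$ and $w_i=u_i'Y$ be the true and least squares coefficients on the $i$th component.

**Proposition 1.** *Let assumptions 1 and 2 hold, scale $y$ to have unit variance, and put $q_B=m_B/(1+\sum_{i\in B}w_i^2)$. Then*

$$E\sum_B\sum_{i\in B}\big\{E[b_i\mid K,Y]-(1-\sigma^2q_B)w_i\big\}^2\le CD.$$

**Theorem 1.** *Under assumptions 1 and 2,*

$$\operatorname{Reg}(\hat y,\theta)\le CD/T.$$

*If $f^*$ is the conditional distribution of $y_{T+2}$ given $\mathcal F$, then also*

$$E\operatorname{KL}\big(f^*\,\|\,N(\hat y,\hat v)\big)\le CD/T.$$

**Theorem 2.** *There are $c>0$ and $T_0$, depending only on $\eta$, such that for $T\ge T_0$ every forecast $\tilde y$, invariant or not, satisfies*

$$\sup_{\theta\in\Theta}\operatorname{Reg}(\tilde y,\theta)\ge c\,\frac{\min\{k,\;T,\;\sqrt T\log\kappa\}}T.$$

We note four points about these results. First, for $k\le\rho T$ with $\rho<1$ and $T\ge T_0$,

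$$\inf_{\tilde y}\sup_{\theta\in\Theta}\operatorname{Reg}(\tilde y,\theta)\asymp\frac{\min\{k,\sqrt T\log\kappa\}}T. \tag{2.6}$$

The forecast (2.4) attains this order without knowledge of $\kappa$ or $\eta$. If $k=\rho T$ for any fixed $\rho>0$, the minimax regret tends to zero exactly when $\log\kappa=o(\sqrt T)$. For polynomially bounded $\kappa$, which permits strong and weak factors, it is $O(\log T/\sqrt T)$.

Second, no invariant procedure can improve on (2.4) by more than $CD/T$ times the variance of $y$, at any point of $\Theta$. This limits the gain from thresholding the $\hat b_i$ or from estimating their distribution nonparametrically. The limit applies even when $\beta$ is a single eigenvector of $\Sigma$.

Third, the rate reflects sampling error in the eigenvectors. Population components whose eigenvalues differ by less than a relative amount of order $T^{-1/2}$ are mixed in the sample, and the mixing makes linear shrinkage appropriate. There is room for about $\sqrt T\log\kappa$ eigenvalues that escape mixing. For these, the benchmark can use the known magnitude of each coefficient. The proof of theorem 2 uses such a spectrum and sets the remaining eigenvalues to zero.

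Fourth, the second part of theorem 1 gives a density forecast. Under the logarithmic score, $N(\hat y,\hat v)$ is within $CD/T$ of the best invariant predictive density.

### 2.4 Serial dependence

Suppose now that one filter whitens every predictor. The filtered errors may remain correlated. The following assumption replaces assumptions 1 and 2, and refers to a sequence of models with $T\to\infty$.

**Assumption 3.** There is a known family of $N\times N$ matrices $W_\vartheta$ and symmetric matrices $\Omega_\vartheta$, with $\vartheta$ of fixed dimension. Write $W,\Omega$ for their values at the true parameter $\vartheta_0$.

(a) The rows of $WZ$ are i.i.d. $N(0,\Sigma)$ with $\Sigma\ne0$. The vector $W\epsilon$ is $N(0,\sigma^2I+\Omega)$ and is independent of $Z$, and $\Omega$ is positive semidefinite.

(b) $k/T$, $\beta'\Sigma\beta$, $\sigma^2$ and $\sigma^{-2}$ are bounded. The ratio of the extreme nonzero eigenvalues of $\Sigma$ is at most a fixed power of $T$.

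(c) On a ball of fixed radius about $\vartheta_0$, the matrices $W_\vartheta$, $W_\vartheta^{-1}$, $\Omega_\vartheta$ and their first two derivatives are uniformly bounded in operator norm.

(d) There is an $\mathcal F$-measurable estimator with $\hat\vartheta-\vartheta_0=O_p(T^{-1/2})$.

For example, let the predictors be stationary AR(1) processes with a common coefficient $\phi$ bounded away from $\pm1$. Let the errors be i.i.d. with variance $\sigma_\epsilon^2$ bounded away from zero and infinity. Take $W$ to be the Prais-Winsten transformation, $\vartheta=(\phi,\gamma,c)$, and

$$\Omega_\vartheta=\gamma(W_\phi W_\phi'-I)/\phi+cI,$$

which is smooth at $\phi=0$. The true values are $\gamma=\sigma_\epsilon^2\phi$ and $c=|\gamma|(2-|\phi|)$, and $\sigma^2=\sigma_\epsilon^2(1-|\phi|)^2$. Pooled least squares estimates $\phi$ at rate $\sqrt T$ for every $\Sigma$. The first sample autocovariance of the filtered $y$ estimates $-\gamma$ at the same rate.

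A second example has i.i.d. predictors and MA($p$) errors with spectral density bounded away from zero and infinity. Here $W=I$ and $\Omega$ is Toeplitz. Its off-diagonal entries are the autocovariances $\gamma_1,\dots,\gamma_p$ of $y$, and its diagonal entry is $-\min_\omega2\sum_j\gamma_j\cos j\omega$. Take these $p+1$ entries as $\vartheta$, and estimate them from sample autocovariances.

To define the forecast, replace the blocks by wider, smooth windows. Let $\chi\ge0$ be smooth, supported on $[-1,1]$, and satisfy $\sum_{j\in\mathbb Z}\chi(x-j)=1$. Put $h=(\log T)^{-2}$ and $\chi_j(d)=\chi(h^{-1}\log d-j)$, with $\chi_j(0)=0$. Add the window $\chi_\infty(d)=1\{d=0\}$. With hats denoting evaluation at $\hat\vartheta$, set $\hat\chi_j=\chi_j(\hat WK\hat W')$ and

$$\hat q_j=\frac{\operatorname{tr}\hat\chi_j}{\max\{(\hat WY^\circ)'\hat\chi_j\hat WY^\circ-\operatorname{tr}(\hat\chi_j\hat\Omega),\;h^2N\}},\qquad\hat Q=\sum_j\hat q_j\hat\chi_j.$$

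The forecast is

$$\hat y^{GLS}=-\frac{(\hat\Pi Y^\circ)_N}{\hat\Pi_{NN}},\qquad\hat\Pi=\hat W'(I+\hat Q\hat\Omega)^{-1}\hat Q\hat W, \tag{2.7}$$

and is set to zero if this expression is undefined.

**Theorem 3.** *Under assumption 3, $\hat y^{GLS}-y^*\to0$ in probability.*

Because $y^*$ has bounded fourth moments, truncating (2.7) at a level that grows slowly enough gives a forecast whose regret tends to zero.

The construction extracts principal components from the prewhitened panel. It then treats the filtered $y$ as having a covariance matrix that is the sum of two parts. One part is diagonal in those components, and the other describes serial correlation.

### 2.5 An interpretation in terms of a random orientation

Suppose that $(\beta,\Sigma)$ is replaced by $(O\beta,O\Sigma O')$, with $O$ uniformly distributed on the orthogonal group. The data then have the distribution of $(ZO',Y)$. Given $(K,Y)$, the distribution of $ZO'$ depends only on $K$. Hence $y^*$ is the Bayes forecast in this model.

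It follows that every forecast, including one that selects among the original series, has nonnegative regret on average over orientations. Under assumptions 1 and 2, (2.4) is therefore within $CD/T$ of minimax on every such orbit simultaneously. Knox, Stock and Watson assume a random coefficient model for the principal components. Proposition 1 shows that, with $\beta$ fixed, sampling error in the components makes the Gaussian version of that model, with one variance for each block, nearly correct for computing posterior means.

## 3. Discussion and Conclusion

In the Gaussian models studied here, and within the stated limits on the spectrum, the best invariant forecast has a simple approximation. Components are shrunk linearly, by amounts that depend on their eigenvalues and are estimated from neighboring components. For independent data with $k\le\rho T$ and $\rho<1$, the worst-case cost of this estimation has order (2.6).

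Several questions remain open. The proofs use normality of both predictors and errors. Theorem 3 gives no minimax rate, and it excludes predictors with different dynamics and lags of $y$ among the columns of $Z$. Means and scales of the predictors are treated as fixed in advance. Finally, the constants are not explicit and we report no simulations, so performance at macroeconomic sample sizes has yet to be assessed.

## Appendix A: Proofs of Theorems

### A.1 Notation and standard facts

A prime denotes transposition without conjugation. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

In sections A.1–A.3, scale $y$ to have unit variance, so that $\eta\le\sigma^2\le1$. Put $\nu=k+N$ and $n=\operatorname{rank}\Sigma$. After rotating the predictors and deleting zero columns, $Z=G_1\Lambda^{1/2}$, where $G_1$ is $N\times n$ standard Gaussian and $\Lambda$ is positive diagonal. Define

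$$G=[G_1,\epsilon/\sigma],\qquad H=GG',\qquad\hat H=E[H\mid K,Y],\qquad s=\sigma^{-2}E[\epsilon\mid K,Y].$$

Let $P_B$ be the spectral projection of block $B$, let $J$ be the number of blocks, and put $Q=\sum_Bq_BP_B$. We use the following facts.

**(F1)** Let $g$ be standard Gaussian, and let the complex vector field $u(g)$ and its weak Jacobian be square integrable. Put $\operatorname{div}^*u=g'u-\operatorname{tr}\nabla u$. Then $E[\varphi\operatorname{div}^*u]=E[u'\nabla\varphi]$ whenever $\varphi$ and $\nabla\varphi$ are square integrable, and

$$E|\operatorname{div}^*u|^2=E|u|^2+E\operatorname{tr}(\nabla u\nabla\bar u).$$

See Nualart (2006, section 1.3).

**(F2)** For $n\le N$, the singular values of an $N\times n$ standard Gaussian matrix all lie within $\sqrt n+t$ of $\sqrt N$, except with probability at most $2e^{-t^2/2}$ (Davidson and Szarek [2001]). The least singular value of an $m\times m$ standard Gaussian matrix is below $t/\sqrt m$ with probability at most $2.35t$ (Sankar, Spielman and Teng [2006]).

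**(F3)** Given $Z$, the $w_i$ are independent $N(b_i,\sigma^2)$. Any nonnegatively weighted sum of their squares is stochastically smallest when all $b_i=0$.

Apply (F2) to $G_1$ and to a largest square submatrix. Except with probability $C\nu^{-4}$, the singular values of $G_1$ lie in $[\nu^{-5},3\sqrt\nu]$. If $k\le\rho T$ with $\rho<1$, the lower endpoint can be replaced by $c\sqrt N$. For either definition of $\ell$, there is thus a nonrandom interval $\mathcal I$ of length at most $C\ell$ such that the event

$$\mathcal E=\{\log d_i\in\mathcal I\text{ whenever }d_i>0\}$$

has $\Pr(\mathcal E^c)\le C\nu^{-4}$.

We always have $J\le\min(k+1,N)$, and $J\le C\ell\sqrt\nu$ on $\mathcal E$. For small blocks $q_B\le m_B$, and for large blocks (F3) bounds the moments of $q_B$ by inverse chi-squared moments. Hence

$$(EJ^4)^{1/4}\le CD,\qquad E[q_B^p\mid Z]\le C_p\quad(p\ge1). \tag{A.1}$$

### A.2 Proof of proposition 1

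Since $E[b_i\mid K,Y]=w_i-\sigma^2u_i's$, it suffices to prove

$$E|s-QY|^2\le CD. \tag{A.2}$$

Lemmas 1–3 show that $P_Bs$ is nearly parallel to $P_BY$. We then identify the factor of proportionality. The integrations by parts are in the tradition of the Stein-Haff identity (Haff [1979]).

**Lemma 1.** $\hat HK-K\hat H=Ys'K-KsY'$.

*Proof.* Let $A$ be a constant antisymmetric matrix, and consider the field

$$u(G)=KAG-\sigma^{-1}KAYe_{n+1}'.$$

The derivatives of $K$ and $Y$ along $u$ are $KAK+KA'K=0$ and $KAY-KAY=0$. Each term in the ordinary divergence of $u$ is a multiple of $\operatorname{tr}(KA)=0$. By (F1), the variable

$$\operatorname{div}^*u=\operatorname{tr}(KAH)-\sigma^{-2}\epsilon'KAY$$

therefore has conditional mean zero given $(K,Y)$. Thus $\operatorname{tr}\{A(\hat HK-Ys'K)\}=0$ for every antisymmetric $A$, so $\hat HK-Ys'K$ is symmetric. ∎

Fix $\delta\in[\nu^{-1/2},1]$. For $r>0$ put $z=re^{\mathrm i\delta}$ and

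$$R=(K-z)^{-1},\qquad\Phi=zR,\qquad\Psi=KR=I+\Phi.$$

These matrices are symmetric, and $\|\Phi\|,\|\Psi\|\le1/\sin\delta$. Define the real number $t_z=n+1-N-2\operatorname{Re}\operatorname{tr}\Phi$, and let

$$\Xi(r)=\frac{|Z'\bar R(H-t_zI)RY|^2}{\|RZ\|_F^2\,|RY|^2}.$$

Let $\mathcal I'$ be $\mathcal I$ extended by one unit at each end.

**Lemma 2.** $\int_{\mathcal I'}E\,\Xi(r)\,d\log r\le C\ell\nu$.

*Proof.* Put $\varrho=(\|RZ\|_F|RY|)^{-1}$ and $M_l=\varrho(\bar RZe_l)(RY)'$ for $l\le n$. Each $M_l$ has rank one, and

$$\sum_l\|M_l\|_F^2=1,\qquad\Xi=\sum_l|\operatorname{tr}\{M_l(H-t_zI)\}|^2.$$

We apply (F1) to $u=MG$, where $M=M_l$. This field is smooth away from the subspaces $Y=0$ and $Z=0$, which have codimension at least $N\ge6$. For fixed $z$, its Jacobian is bounded by a polynomial in $\|G\|$ times $1+|Y|^{-1}+\|Z\|_F^{-1}$. Thus (F1) applies.

For an $N\times N$ matrix $A$, let $\partial_A$ denote differentiation in the direction $AG$, extended linearly to complex $A$. Since $\partial_AK=AK+KA'$ and $\partial_AY=AY$,

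$$\partial_A(RY)=-(\Phi A+\Psi A')RY.$$

The same formula, with $\bar\Phi$ and $\bar\Psi$, holds for $\bar RZ$. It follows that $\partial_A\log\varrho=\operatorname{tr}(\Gamma'A)$ for a real matrix $\Gamma$ with $\|\Gamma\|_F\le C/\delta$. Define the linear map $\mathcal LA=MA+\partial_AM$. Then

$$\mathcal LA=\operatorname{tr}(\Gamma'A)M-\bar\Phi AM-\bar\Psi A'M-MA'\Phi-MA\Phi. \tag{A.3}$$

The Jacobian of $u$ is $V\mapsto MV+dM[V]G$. Its second term is the composition of $dM$ with $A\mapsto AG$, and composing these in the opposite order gives $A\mapsto\partial_AM$. Cyclicity of the trace yields

$$\begin{aligned}\operatorname{tr}\nabla u&=(n+1-N)\operatorname{tr}M+\operatorname{tr}\mathcal L,\\ \operatorname{tr}(\nabla u\nabla\bar u)&=(n+1-N)\operatorname{tr}(M\bar M)+\operatorname{tr}(\mathcal L\bar{\mathcal L}).\end{aligned}$$

The maps $A\mapsto F_1AF_2$ and $A\mapsto F_1A'F_2$ have traces $\operatorname{tr}F_1\operatorname{tr}F_2$ and $\operatorname{tr}(F_1'F_2)$, respectively. Because $M$ has rank one, (A.3) gives

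$$\operatorname{div}^*u=\operatorname{tr}\{M(H-t_zI)\}+O(\|M\|_F/\delta). \tag{A.4}$$

Now expand $\operatorname{tr}(\mathcal L\bar{\mathcal L})$. Terms involving $\Gamma$ are $O(\|M\|_F^2/\delta^2)$. So are terms in which every matrix trace contains a factor $M$ or $\bar M$, possibly transposed. Number the last four terms of (A.3) from 1 to 4. The only remaining compositions are $(1,1)$, $(4,4)$, $(2,3)$ and $(3,2)$. They send $A$ to

$$\bar\Phi\Phi A\bar MM,\qquad M\bar MA\bar\Phi\Phi,\qquad\bar\Psi\bar\Phi A\bar M'M,\qquad M\bar M'A\Psi\Phi.$$

Consequently,

$$\operatorname{tr}(\mathcal L\bar{\mathcal L})=2\|\Phi\|_F^2\operatorname{tr}(M\bar M)+2\|M\|_F^2\operatorname{Re}\operatorname{tr}(\Phi\Psi)+O(\|M\|_F^2/\delta^2). \tag{A.5}$$

From the definition of $M_l$,

$$0\le\sum_l\operatorname{tr}(M_l\bar M_l)\le\frac{\|KR\bar R\|}{\operatorname{tr}(KR\bar R)}\le1.$$

Separating the eigenvalues below $r/2$ from the others gives $\|\Phi\|_F^2\le4N+2r\operatorname{tr}(KR\bar R)$. Also $r\|KR\bar R\|\le C/\delta^2\le C\nu$. The first term of (A.5) therefore sums over $l$ to at most $C\nu$.

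Finally, $\sum_lE\|M_lG\|_F^2\le E\|G\|^2\le C\nu$. Combining (F1), (A.4) and (A.5), we obtain

$$E\,\Xi(r)\le C\nu+4E\operatorname{Re}\operatorname{tr}(\Phi\Psi).$$

The last term is a derivative: $\operatorname{tr}(\Phi\Psi)=d\operatorname{tr}\Psi/d\log r$. At the endpoints of $\mathcal I'$, we have $|\operatorname{tr}\Psi|\le CN$ on $\mathcal E$, and $|\operatorname{tr}\Psi|\le CN/\delta$ always. Integrating proves the lemma. ∎

**Lemma 3.** *Form blocks from any nonrandom grid of cells of length $\delta\in[\nu^{-1/2},1]$. Let $S_B=\min_c|P_B(s-cY)|^2$. Then $E\sum_BS_B\le C\ell\nu\delta$.*

*Proof.* On the null space of $K$ the vectors $Y$ and $\epsilon$ agree, so the null block has $S_B=0$.

Fix a cell, let $B$ be its possibly empty block, and take $\log r$ in the cell. Work in the eigenbasis of $K$. Lemma 1 reads

$$(d_j-d_l)(\hat H-t_zI)_{lj}=w_ld_js_j-d_ls_lw_j.$$

Multiply by $w_j/|d_j-z|^2$, sum over $j$, and use

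$$\frac{d_j-d_l}{|d_j-z|^2}=2\operatorname{Re}\Big\{\frac{z-d_l}{z-\bar z}\cdot\frac1{d_j-z}\Big\}.$$

For $l\in B$ we have $d_l\asymp r$ and $|d_l-z|\asymp\delta r$. Hence there is a number $c_z$, not depending on $l$, such that

$$|d_ls_l-c_zw_l|\le C\,\frac{|\{(\hat H-t_zI)RY\}_l|}{|RY|^2},\qquad l\in B.$$

Every vector $x$ satisfies $|P_Bx|^2\le C\delta^2r|Z'\bar Rx|^2$, and the right side depends on $Z$ only through $K$. Jensen's inequality and the bound $|d_l-r|\le C\delta r$ now give

$$S_B\le C\delta^2\,\frac{\|RZ\|_F^2}{r|RY|^2}\,E[\Xi(r)\mid K,Y]+C\delta^2|P_Bs|^2. \tag{A.6}$$

We also have the elementary bound

$$S_B\le|P_Bs|^2\le\sigma^{-4}E[|P_B\epsilon|^2\mid K,Y]. \tag{A.7}$$

Let $\mathcal G=\{|RY|^2\ge\sigma^2\|R\|_F^2/2\}$. There are three cases.

*Case 1: $m_B\le\nu\delta^2$.* By (A.7), the contribution to $ES_B$ is at most $C\nu\delta^2$.

*Case 2: $m_B>\nu\delta^2$ and $\mathcal G$ holds.* Here $\|R\|_F^2\ge cm_B/(\delta r)^2\ge cN/r^2$. Separating the eigenvalues above $2r$ gives

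$$\|RZ\|_F^2/r\le2\|R\|_F^2+2N/r^2\le C\|R\|_F^2.$$

The ratio in (A.6) is thus bounded, and the contribution is at most $C\delta^2E\,\Xi(r)+CN\delta^2$.

*Case 3: $m_B>\nu\delta^2$ and $\mathcal G$ fails.* The weights $|d_i-z|^{-2}/\|R\|_F^2$ sum to one and are at most $C/m_B$. By (F3) and Chebyshev's inequality, $\Pr(\mathcal G^c\mid Z)\le C/m_B$. Since $E(\chi_m^2-2m)_+\le1$, we have $E[|P_B\epsilon|^21_{\mathcal G^c}\mid Z]\le C$. By (A.7), the contribution is at most $C\le C\nu\delta^2$.

Together these give $ES_B\le C\delta^2\{E\,\Xi(r)+\nu\}$. Average over $\log r$ in the cell and sum over the at most $C\ell/\delta$ cells that meet $\mathcal I$. By lemma 2 the total is at most $C\ell\nu\delta$. All other cells are empty on $\mathcal E$, and by (A.7) they contribute at most $CN\Pr(\mathcal E^c)$. ∎

To finish the proof, fix a block and write $w=P_BY$ and $m=m_B$. By Pythagoras' theorem and Jensen's inequality,

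$$|P_B(s-q_BY)|^2\le S_B+E[\zeta_B^2\mid K,Y],\qquad\zeta_B=\frac{w'\epsilon}{\sigma^2|w|}-\frac{m|w|}{1+|w|^2}.$$

We claim that $E[\zeta_B^2\mid Z]\le C$. This is immediate for $m\le6$. For $m\ge7$, apply (F1) conditionally on $Z$ to the field $w/|w|$:

$$E\Big[\Big(\frac{w'\epsilon}{\sigma^2|w|}-\frac{m-1}{|w|}\Big)^2\,\Big|\,Z\Big]=\sigma^{-2}+(m-1)E[|w|^{-2}\mid Z]\le C.$$

The quantity being squared differs from $\zeta_B$ by at most $|w|^{-1}+m|w|^{-3}$, which has bounded conditional second moment by (F3). This proves the claim.

Hence $E|s-QY|^2\le E\sum_BS_B+CEJ$. Lemma 3 with $\delta=\nu^{-1/2}$ bounds the first term by $C\ell\sqrt\nu$. Inequality (A.7), applied to the nonnull blocks, bounds it by $C\min(k,N)$. Together with (A.1), this proves (A.2). ∎

### A.3 Proof of theorem 1

Put $\hat q_B=1/\hat v_B$ and $\hat Q=\sum_B\hat q_BP_B$. Since $Y_N^\circ=0$, we have $\hat y=-\hat v(\hat QY^\circ)_N$ and $1/\hat v=\operatorname{tr}\hat Q/N$. Define

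$$\Delta=(Y_N-\hat y)/\hat v-s_N.$$

The last error is independent of $(Z,Y^\circ)$, so $E[s_N\mid\mathcal F]=0$ and

$$y^*-\hat y=\hat vE[\Delta\mid\mathcal F].$$

By the same independence and Tweedie's formula, $s_N=-(\log f^*)'(Y_N)$. Thus $\Delta$ is the derivative of the log density ratio of $f^*$ to $N(\hat y,\hat v)$. The Gaussian logarithmic Sobolev inequality (Gross [1975]) gives

$$\operatorname{KL}(f^*\,\|\,N(\hat y,\hat v))\le\tfrac12\hat vE[\Delta^2\mid\mathcal F].$$

It remains to show that $E[(\hat v+\hat v^2)\Delta^2]\le CD/T$.

By the Cauchy-Schwarz inequality, $\operatorname{tr}\hat Q\ge N^2/\{(T+J)\hat\tau\}$. Hence $\hat\tau/N\le\hat v\le2\hat\tau$, and also $|\hat y|\le N|Y^\circ|$. Since $T\hat\tau\sim\chi_T^2$, the second moment of $(\hat v+\hat v^2)\Delta^2$ is bounded by a polynomial in $T$. The event $\mathcal A=\{1/2\le\hat\tau\le2\}$ fails with exponentially small probability. It therefore suffices to bound $E[\Delta^21_{\mathcal A}]$.

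Write $\Delta=\Delta_1+\Delta_2+\Delta_3$, where

$$\begin{aligned}\Delta_1&=(QY-s)_N,\qquad\Delta_2=(\operatorname{tr}Q/N-Q_{NN})Y_N,\\ \Delta_3&=\sum_B(\hat q_B-q_B)\{(P_BY^\circ)_N+m_BY_N/N\}.\end{aligned}$$

For every orthogonal $N\times N$ matrix $O$, the matrix $OG$ has the same distribution as $G$. Hence

$$(K,Y,s)\overset d=(OKO',OY,Os). \tag{A.8}$$

In computing moments we may thus replace $e_N$ by an independent uniform unit vector $\omega$. For fixed $x$, $P_B$ and $Q$, the $L^p$ norms of $\omega'x$, $\omega'P_B\omega$ and $\omega'Q\omega-\operatorname{tr}Q/N$ are at most $C_p|x|/\sqrt N$, $C_pm_B/N$ and $C_p\|Q\|_F/N$, respectively. From (A.2) we get $E\Delta_1^2\le CD/N$. From (A.1) and Hölder's inequality we get $E\Delta_2^2\le C/N$.

For $\Delta_3$, put

$$x_B=1+|P_BY|^2,\qquad c_B=(P_BY)_N,\qquad\pi_B=(P_B)_{NN},\qquad U=1+Y_N^2.$$

The denominator of $\hat q_B$ is

$$\hat\tau+|P_BY^\circ|^2=x_B+(\hat\tau-1)-2Y_Nc_B+Y_N^2\pi_B,$$

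and on $\mathcal A$ it is at least $x_B/(4U)$. Also $(P_BY^\circ)_N=c_B-Y_N\pi_B$. On $\mathcal A$, therefore,

$$|\Delta_3|\le CU^3\Big\{\sum_B\frac{q_B}{x_B}\Big(c_B^2+\pi_B^2+\frac{m_B^2}{N^2}\Big)+(\hat\tau-1)^2\sum_Bq_B\Big\}.$$

The $L^3$ norm of the first sum with respect to $\omega$ is at most $CN^{-1}\sum_B(q_B+q_B^2)$. Minkowski's inequality given $Z$, followed by (A.1), bounds its unconditional $L^3$ norm by $CD/N$.

The second term has the same bound, because $(\hat\tau-1)^2$ has $L^{12}$ norm at most $C/N$ and $\sum_Bq_B$ has $L^4$ norm at most $CD$. All moments of $U$ are bounded. Thus $E[\Delta_3^21_{\mathcal A}]\le CD^2/N^2\le CD/N$. ∎

### A.4 Proof of theorem 2

We choose a large constant $A\ge\pi$, then a small $\varepsilon$, then a small $c_0$, and finally a large $T_0$. In this proof $C$ denotes an absolute constant. Put

$$L=\log\kappa,\qquad M=\min\{k,\lfloor c_0\min(T,L\sqrt T)\rfloor\}.$$

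Let $\sigma=1$ and $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_M,0,\dots,0)$, with the $\log\lambda_j$ independent and uniform on $[0,L]$. Let $\beta_j=\alpha_j/\sqrt{T\lambda_j}$ for $j\le M$, and set the other coefficients to zero. The $\alpha_j$ are independent of each other and of $\lambda$, with density $A^{-1}\cos^2(\pi x/2A)$ on $[-A,A]$. For small $c_0$, all these parameters lie in $\Theta$ and $\operatorname{var}(y)\le2$.

In this proof $Z$, $Y$ and $K$ refer to the first $T$ observations, and zero columns are deleted. Write $Z=G\Lambda^{1/2}$, where $G$ is $T\times M$ with columns $g_j$.

*Step 1: a bound for feasible forecasts.* Reveal $\lambda$ to the forecaster. The Bayes mean squared error is then $1+E|\hat\alpha-\alpha|^2/T$, where $\hat\alpha$ is the posterior mean. The sample and prior Fisher informations for $\alpha_j$ are $1$ and $\pi^2/A^2$. The van Trees inequality (Gill and Levit [1995]) gives

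$$E(\hat\alpha_j-\alpha_j)^2\ge(1+\pi^2/A^2)^{-1}\ge1/2.$$

Every forecast thus has average mean squared error at least $1+M/(2T)$.

*Step 2: most sample components are close to population components.* We use spectral averaging, in the manner of Simon and Wolff (1986). Fix $j$ and put $K_j=K-\lambda_jg_jg_j'$ and $F_d=K_j(d-K_j)^{-1}$. Call $d>0$ *regular* if it is not an eigenvalue of $K_j$ and

$$\|F_d\|_F^2\le\varepsilon^2T,\qquad|F_dg_j|^2\le\varepsilon T,\qquad|g_j'(I+F_d)g_j-\operatorname{tr}(I+F_d)|\le\sqrt{T/\varepsilon}. \tag{A.9}$$

Regularity does not depend on $\lambda_j$.

Let $t_l$ be the differences between $\log d$ and the logarithms of the nonzero eigenvalues of $K_j$. Then

$$\|F_d\|_F^2=\sum_l(e^{t_l}-1)^{-2}\le2M+2\sum_lt_l^{-2}.$$

Remove the intervals $|t_l|\le1/(\varepsilon\sqrt T)$ and apply Markov's inequality to the rest. For small $c_0$, the first condition in (A.9) fails on a set of $\log d$ of measure at most $10M/(\varepsilon\sqrt T)\le\varepsilon L$. When it holds, the other two conditions fail with probability at most $9\varepsilon$ given $K_j$, by the Markov and Chebyshev inequalities.

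The interval $[T/2,2\kappa T]$ has logarithmic length at most $3L$. Its irregular points thus form a set $\mathcal S_j$ of expected logarithmic measure at most $C\varepsilon L$.

Let $\mathcal E_1=\{\|G'G/T-I\|\le\varepsilon\}$. For small $c_0$, this event fails with exponentially small probability by (F2). On $\mathcal E_1$, the nonzero eigenvalues $d_1,\dots,d_M$ of $K$ lie in $[T/2,2\kappa T]$.

As $\lambda_j$ increases, the ordered $d_i$ increase through nonoverlapping intervals, by interlacing. Their product is proportional to $\lambda_j$, so $\sum_i\partial\log d_i/\partial\log\lambda_j=1$. By a change of variables, the set of $\log\lambda_j$ for which every $d_i$ lies in $\mathcal S_j$ has measure at most the logarithmic measure of $\mathcal S_j$. Hence, with probability at least $1-C\varepsilon$, the event $\mathcal E_1$ holds and some eigenvalue $d=d_i$ is regular.

For this eigenvalue, $u_i$ is proportional to $(I+F_d)g_j$. It follows that

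$$(u_i'g_j)^2\ge|g_j|^2-|F_dg_j|^2\ge(1-2\varepsilon)T,\qquad d/\lambda_j=g_j'(I+F_d)g_j\ge T/2. \tag{A.10}$$

*Step 3: the components can be labeled invariantly.* Put $z=d(1+\mathrm i/\sqrt T)$ and $\hat\lambda(d)=1/|\operatorname{tr}(z-K)^{-1}|$. A rank-one perturbation changes the trace of a resolvent by at most $1/\operatorname{Im}z$. Also,

$$|d\operatorname{tr}(z-K_j)^{-1}-\operatorname{tr}(I+F_d)|\le\|I+F_d\|_F^2/\sqrt T\le4\sqrt T.$$

With (A.9) and (A.10), these bounds give

$$|\log\hat\lambda(d_i)-\log\lambda_j|\le C/\sqrt{\varepsilon T}.$$

The probability that another $\log\lambda_l$ lies within twice this distance of $\log\lambda_j$ is at most $Cc_0/\sqrt\varepsilon\le\varepsilon$.

Let $j(i)$ be the index for which $\log\lambda_j$ is closest to $\log\hat\lambda(d_i)$. Call $i$ *matched* if $(u_i'g_{j(i)})^2\ge(1-2\varepsilon)T$. We have shown that each $j$ equals $j(i)$ for a matched $i$ with probability at least $1-C\varepsilon$. The expected number of unmatched indices is therefore at most $C\varepsilon M$.

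*Step 4: a bound for the benchmark.* For fixed parameters, the following forecast is invariant:

$$Z_{T+1}'Z^+\tilde\mu,\qquad\tilde\mu=\sum_{i\le M}|\alpha_{j(i)}|\operatorname{sign}(u_i'Y)u_i.$$

Here $Z^+$ is the Moore-Penrose inverse. The mean squared error is $1+E|G^+(\tilde\mu-\mu)|^2$, where $\mu=G\alpha/\sqrt T$. On $\mathcal E_1$, the last squared norm is at most $(2/T)\sum_i\{u_i'(\tilde\mu-\mu)\}^2$.

Condition on $(G,\lambda)$ with $G\in\mathcal E_1$. An unmatched index contributes at most $CA^2$ to the expectation of this sum. For a matched index, put $j=j(i)$ and choose the sign of $u_i$ so that $u_i'g_j>0$. Then

$$u_i'\mu=\alpha_j+r_i,\qquad u_i'Y=\alpha_j+r_i+\xi_i.$$

Here $\xi_i$ is standard normal and independent of $\alpha$. Since $|G'u_i|^2\le(1+\varepsilon)T$ and the $\alpha_l$ are independent and centered, $Er_i^2\le C\varepsilon A^2$.

A sign error requires $|\alpha_j|\le2|\xi_i|$ or $|\alpha_j|\le2|r_i|$. Therefore

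$$(u_i'\tilde\mu-\alpha_j)^2\le4\alpha_j^21\{|\alpha_j|\le2|\xi_i|\}+16r_i^2.$$

The density of $\alpha_j$ is at most $1/A$, so a matched index contributes at most $C(A^{-1}+\varepsilon A^2)$.

Off $\mathcal E_1$, use the bound $2MA^2\{\operatorname{tr}(G'G)^{-1}+1/T\}$. The diagonal entries of $(G'G)^{-1}$ are inverse $\chi^2_{T-M+1}$ variables, so this contribution is exponentially small by the Cauchy-Schwarz inequality.

The average mean squared error of $y^*$ is thus at most $1+C(A^{-1}+\varepsilon A^2)M/T$. Our choice of constants makes this at most $1+M/(4T)$. Comparison with step 1 gives a maximal regret of at least $M/(8T)$. ∎

### A.5 Proof of theorem 3

In this proof $K$ denotes the filtered matrix $WZZ'W'$, which generates the same information as $ZZ'$. On an enlarged probability space, write

$$WY=Y_0+\xi,\qquad Y_0=WZ\beta+\epsilon_0,$$

where $Z$, $\epsilon_0\sim N(0,\sigma^2I)$ and $\xi\sim N(0,\Omega)$ are independent. Put $s=\sigma^{-2}E[\epsilon_0\mid K,Y_0]$ and $f=We_N$. Lemma 3 and (A.8) apply to $(K,Y_0,s)$, with $\ell=O(\log T)$ and $\nu=O(N)$.

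The notation $\tilde O_p$ suppresses powers of $\log T$. With probability tending to one, all nonzero windows of $K$ and $\hat WZZ'\hat W'$ belong to a nonrandom set of $O(\ell/h)$ indices. Sums and maxima below run over this set.

The observations are no longer exchangeable, so we need a different way to control the last date.

**Lemma 4.** *Fix a symmetric matrix $K$ and vectors $f,x$, and let $O$ be uniform on the orthogonal group. Suppose that a matrix function $A(OKO')$ and its derivatives in $O$, along tangent directions of unit Frobenius norm, have operator norm at most $a$. Then*

$$E\{f'A(OKO')Ox\}^2\le Ca^2|f|^2|x|^2/N.$$

*Proof.* Multiply $O$ on the right by a matrix that changes the signs of an even number of eigenvectors of $K$. This preserves $OKO'$ and $\det O$, and the average of all such matrices is zero. The variable therefore has mean zero on each connected component of the group. Its gradient is at most $2a|f||x|$. Apply the Poincaré inequality $\operatorname{var}F\le CN^{-1}E|\nabla F|^2$ on each component (Meckes [2019, chapter 5]). ∎

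*Step 1: approximation of $s$.* Write $\chi_j$ for $\chi_j(K)$, and define

$$t_j=\operatorname{tr}\chi_j,\qquad x_j=Y_0'\chi_jY_0,\qquad q_j=\frac{t_j}{\max(x_j,h^2N)},\qquad Q=\sum_jq_j\chi_j.$$

Variances of Gaussian quadratic forms, together with Jensen's inequality, give uniformly in $j$

$$\begin{aligned}Y_0'\chi_js&=t_j+\tilde O_p(\sqrt N),\\ s'\chi_js&\le t_j/\sigma^2+\tilde O_p(\sqrt N),\\ x_j&\ge\sigma^2t_j-\tilde O_p(\sqrt N).\end{aligned} \tag{A.11}$$

In particular $\max_jq_j\le2/\sigma^2$ with probability tending to one.

Put $r=QY_0-s$. By convexity, $|r|^2\le\sum_j|\chi_j^{1/2}(q_jY_0-s)|^2$. If $x_j<h^2N$, then (A.11) shows that the $j$th term is $O_p(h^2N)$, uniformly in $j$. Otherwise the term equals

$$\min_c|\chi_j^{1/2}(cY_0-s)|^2+(t_j-Y_0'\chi_js)^2/x_j.$$

The second summands total $\tilde O_p(1)$. To bound the first summands, apply lemma 3 with $\delta=2h$, separately to even and odd $j$. We conclude that

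$$|r|^2=O_p(\ell hN)=o_p(N). \tag{A.12}$$

Let $P=(I+Q\Omega)^{-1}Q$. When $\|Q\|$ is bounded, we have $cQ\preceq P\preceq Q$, and $(I+Q\Omega)^{-1}=I-P\Omega$ is bounded. The $q_j$ are unchanged by the rotations in (A.8). Lemma 4 and (A.12) therefore give

$$f'(I+Q\Omega)^{-1}r=o_p(1). \tag{A.13}$$

Also $f'Qf=|f|^2\operatorname{tr}Q/N+o_p(1)$ by (A.8), and $\operatorname{tr}Q\ge N^2/\{|Y_0|^2+O(\ell hN)\}$ by the Cauchy-Schwarz inequality. Hence $f'Pf$ is bounded away from zero with probability tending to one.

*Step 2: estimation error.* For $V$ and $V^{-1}$ bounded, the first two derivatives of $V\mapsto\chi_j(VKV')$ are bounded in operator norm by a fixed power of $1/h$, uniformly in $K$ and $j$.

To see this, rescale so that $j=0$. The Helffer-Sjöstrand formula (Davies [1995, section 2.2]) writes $\chi_0(K)$ as an integral of $R=(K-z)^{-1}$ over a bounded set of $z$, with weight at most $Ch^{-C}|\operatorname{Im}z|^3$. The derivative of $R$ in the direction $AK+KA'$ is $-RA(I+zR)-(I+zR)A'R$. Its first two derivatives are therefore $O(|\operatorname{Im}z|^{-3})$, which proves the bound. The null window is the identity minus the sum of the others.

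Next, $|\hat WY^\circ-WY|=O_p(1)$, and

$$(WY)'\chi_jWY-\operatorname{tr}(\chi_j\Omega)-x_j$$

has second moment $O(N)$. It follows that $\max_j|\hat q_j-q_j|=\tilde O_p(N^{-1/2})$.

For a parameter vector $\zeta=(\vartheta,(\tilde q_j))$, define

$$V=W_\vartheta W^{-1},\qquad Q_\zeta=\sum_j\tilde q_j\chi_j(VKV'),\qquad P_\zeta=V'(I+Q_\zeta\Omega_\vartheta)^{-1}Q_\zeta V.$$

At $\zeta_0=(\vartheta_0,(q_j))$, this matrix equals $P$. At the estimate $\hat\zeta$, it equals $\hat P=(W')^{-1}\hat\Pi W^{-1}$. Since $|\hat\zeta-\zeta_0|=\tilde O_p(N^{-1/2})$, the inverse exists and stays bounded between these points with probability tending to one. Taylor's theorem gives, in operator norm,

$$\hat P-P=\sum_a(\hat\zeta-\zeta_0)_a\,\partial_aP_{\zeta_0}+\tilde O_p(N^{-1}).$$

The derivative bounds, used with $VO$ in place of $V$, allow us to apply lemma 4 to $\partial_aP_{\zeta_0}$ and to $(\partial_aP_{\zeta_0})\Omega$. They give $f'(\partial_aP_{\zeta_0})(Y_0+\Omega s)=\tilde O_p(1)$, uniformly in $a$. Since $|Y_0|+|s|=O_p(\sqrt N)$,

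$$f'(\hat P-P)(Y_0+\Omega s)=o_p(1),\qquad\hat\Pi_{NN}=f'Pf+o_p(1). \tag{A.14}$$

*Step 3: conditioning.* Work on the $\mathcal F$-measurable event on which (2.7) is defined. Direct multiplication gives

$$\hat PWY=s+\hat P(\xi-\Omega s)+(I+Q\Omega)^{-1}r+(\hat P-P)(Y_0+\Omega s).$$

Multiply by $f'$ and use (A.13) and (A.14):

$$\hat\Pi_{NN}(Y_N-\hat y^{GLS})=f's+f'\hat P(\xi-\Omega s)+\Delta,\qquad\Delta=o_p(1). \tag{A.15}$$

The covariance of $f'\epsilon_0$ with the original error vector $\epsilon$ is $\sigma^2e_N$. Hence $f'\epsilon_0$ is independent of $(Z,Y^\circ)$. Likewise, $\xi-\sigma^{-2}\Omega\epsilon_0$ is uncorrelated with $\epsilon_0+\xi$, and so is independent of $(Z,Y)$.

Now $s=\sigma^{-2}E[\epsilon_0\mid K,Y_0,\xi]$, and $\hat P$ is $\mathcal F$-measurable. The first two terms on the right of (A.15) therefore have conditional mean zero and conditional variance $O_p(1)$ given $\mathcal F$. Because $Y_N$ has bounded variance, (A.15) also gives $\operatorname{var}(\Delta\mid\mathcal F)=O_p(1)$.

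For $\varepsilon>0$, let $p=\Pr(|\Delta|>\varepsilon\mid\mathcal F)$, so that $p=o_p(1)$. The Cauchy-Schwarz inequality gives

$$(1-p)\,|E[\Delta\mid\mathcal F]|\le\varepsilon+\{p\operatorname{var}(\Delta\mid\mathcal F)\}^{1/2}.$$

Thus $\hat\Pi_{NN}(y^*-\hat y^{GLS})=E[\Delta\mid\mathcal F]=o_p(1)$. By step 1 and (A.14), $\hat\Pi_{NN}$ is bounded away from zero with probability tending to one. ∎

## References

Bun, J., J.-P. Bouchaud and M. Potters (2017), "Cleaning Large Correlation Matrices: Tools from Random Matrix Theory," *Physics Reports* 666, 1-109.

Cavalier, L. and A.B. Tsybakov (2002), "Sharp Adaptation for Inverse Problems with Random Noise," *Probability Theory and Related Fields* 123, 323-354.

Davidson, K.R. and S.J. Szarek (2001), "Local Operator Theory, Random Matrices and Banach Spaces," in *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317-366.

Davies, E.B. (1995), *Spectral Theory and Differential Operators*. Cambridge: Cambridge University Press.

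Dicker, L.H. (2016), "Ridge Regression and Asymptotic Minimax Estimation over Spheres of Growing Dimension," *Bernoulli* 22, 1-37.

Dobriban, E. and S. Wager (2018), "High-Dimensional Asymptotics of Prediction: Ridge Regression and Classification," *Annals of Statistics* 46, 247-279.

Gill, R.D. and B.Y. Levit (1995), "Applications of the van Trees Inequality: A Bayesian Cramér-Rao Bound," *Bernoulli* 1, 59-79.

Gross, L. (1975), "Logarithmic Sobolev Inequalities," *American Journal of Mathematics* 97, 1061-1083.

Haff, L.R. (1979), "An Identity for the Wishart Distribution with Applications," *Journal of Multivariate Analysis* 9, 531-544.

Knox, T., J.H. Stock and M.W. Watson (2000), "Empirical Bayes Forecasts of One Time Series Using Many Predictors," manuscript. Revised as NBER Technical Working Paper 269 (2001).

Lecoiu, R., D. Mukherjee and P. Sur (2026), "Self-Distillation is Optimal Among Spectral Shrinkage Estimators," arXiv:2605.17778.

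Ledoit, O. and S. Péché (2011), "Eigenvectors of Some Large Sample Covariance Matrix Ensembles," *Probability Theory and Related Fields* 151, 233-264.

Lolas, P. (2020), "Regularization in High-Dimensional Regression and Classification via Random Matrix Theory," arXiv:2003.13723.

Lu, T., G.J. Goodhill and H. Hu (2026), "Optimal Spectral Shrinkage via Krylov Approximation," arXiv:2611.02122.

Meckes, E.S. (2019), *The Random Matrix Theory of the Classical Compact Groups*. Cambridge: Cambridge University Press.

Ng, A.Y. (2004), "Feature Selection, L1 vs. L2 Regularization, and Rotational Invariance," *Proceedings of the 21st International Conference on Machine Learning*.

Nualart, D. (2006), *The Malliavin Calculus and Related Topics*, second edition. Berlin: Springer.

Sankar, A., D.A. Spielman and S.-H. Teng (2006), "Smoothed Analysis of the Condition Numbers and Growth Factors of Matrices," *SIAM Journal on Matrix Analysis and Applications* 28, 446-476.

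Simon, B. and T. Wolff (1986), "Singular Continuous Spectrum under Rank One Perturbations and Localization for Random Hamiltonians," *Communications on Pure and Applied Mathematics* 39, 75-90.

Stock, J.H. and M.W. Watson (2012), "Generalized Shrinkage Methods for Forecasting Using Many Predictors," *Journal of Business and Economic Statistics* 30, 481-493.

Warmuth, M.K., W. Kotłowski, M. Jones and E. Amid (2024), "Noise Misleads Rotation Invariant Algorithms on Sparse Targets," arXiv:2403.02697.
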